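\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Const}{\mathsf{Const}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\scert}{\mathsf{scert}_{\Set}(I,Q)}
\newcommand{\SCERT}{\mathsf{SCERT}(\Set,Q)}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\lp}{\text{ :- }}

\title{Querying Supported Solutions in Data Exchange:\\ A Short Proof of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

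\begin{document}
\maketitle

\begin{abstract}
Supported solutions were introduced by Calautti, Greco, Molinaro and Trubitsyna to give a meaning to first-order queries in data exchange. Their main result is that, in data complexity, certain answering under this semantics is undecidable in general and coNP-complete for weakly-acyclic settings. Their upper bound comes from analysing the runs of a non-deterministic chase.

We give a shorter, self-contained proof with no analysis of chase runs. A supported solution is the least model of a set of ground Horn rules. Under weak-acyclicity, these rules have an explicit model of polynomial size in which every relation is a Cartesian product, so the least model is small too. We also give short proofs of the two lower bounds, and derive the translation of weakly-acyclic settings into logic programs.
\end{abstract}

\noindent\textbf{Keywords:} Data Exchange, Supported Solutions, Weak-Acyclicity, Least Models

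\section{Introduction}

In data exchange, a source database is translated into a target database under tuple-generating dependencies (TGDs) and equality-generating dependencies (EGDs). A query is answered by keeping the tuples that it returns on all admissible targets. Admitting every target that satisfies the dependencies~\cite{FKMP} works well for positive queries. It works badly for queries with negation, because a target may then contain facts that nothing calls for. Closed-world remedies were proposed in~\cite{HLS,Hernich}, but they make first-order query answering undecidable already for weakly-acyclic settings.

Calautti, Greco, Molinaro and Trubitsyna~\cite{CGMT} admit only \emph{supported solutions}. One first chooses constants, called witnesses, for the existential variables of each TGD, as a function of its frontier. One then takes a minimal target that respects these choices. They prove that, for a fixed setting and a fixed first-order query, certain answering can be undecidable, is in coNP if the setting is weakly-acyclic, and can be coNP-hard in that case \cite[Theorems~6--8]{CGMT}.

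The heart of this result is that supported solutions of a weakly-acyclic setting have polynomial size. The familiar bound on the chase does not apply as it stands, because witnesses may coincide and so trigger further dependencies.

\begin{example}
Consider the TGDs
\[
\rel{Guest}(x)\to\exists y\,\rel{Room}(x,y),\qquad
\rel{Room}(x,y),\rel{Room}(x',y)\to\exists z\,\rel{Bill}(x,x',z)
\]
and a source with $n\ge 2$ guests. The ordinary chase puts the guests in different rooms and produces $2n$ facts. Putting them all in one room gives a supported solution with $n+n^2$ facts, which is too large to be a homomorphic image of the chase result.
\end{example}

For this reason, \cite{CGMT} introduces a non-deterministic chase that records its choices in auxiliary relations. That proof has two obligations. The runs must have polynomial length, for which the reader is referred to an argument analogous to the proof of \cite[Theorem~3.9]{FKMP}. The outcomes of the runs must also be matched, in both directions, with the supported solutions.

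In this paper, we fix all the witnesses first. The TGDs then become Horn rules, and a supported solution is their least model. To bound a least model it is enough to exhibit \emph{some} small model. We assign a small set of constants to each position and take \emph{all} facts that draw their arguments from these sets. Inspecting a single rule shows that this is a model. This check replaces the induction over chase sequences, and the upper bound uses no external result about dependencies.

Section~\ref{sec:complexity} proves all three complexity statements at full strength. In particular, the upper bound allows EGDs, constants in dependencies, and arbitrary first-order queries. The lower bounds start from the same two problems as in~\cite{CGMT}, with slightly leaner reductions. Section~\ref{sec:lp} derives the translation of weakly-acyclic settings into logic programs \cite[Theorem~9]{CGMT}, with the query evaluated on the target part of each stable model.

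\section{Preliminaries}

\noindent\textbf{Basics.}
Fix a countably infinite set $\Const$ of constants. A \emph{schema} is a finite set of relations, and a relation $R$ of arity $n$ has \emph{positions} $R[1],\dots,R[n]$. A \emph{fact} is an atom whose arguments are constants, and an \emph{instance} is a finite set of facts. We write $\dom(X)$ for the set of constants in a set $X$ of facts. Supported solutions contain no labeled nulls, so we have no need for them.

\smallskip
\noindent\textbf{Dependencies.}
A \emph{TGD} has the form $\varphi(\bx,\by)\to\exists\bz\,\psi(\by,\bz)$ and an \emph{EGD} has the form $\varphi(\bx)\to x=x'$, with $x,x'$ in $\bx$. The \emph{body} $\varphi$ and the \emph{head} $\psi$ are conjunctions of atoms, in which all the displayed variables occur and constants may occur. The tuple $\by$ is the \emph{frontier}. An instance that satisfies an EGD passes this property to its subsets.

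\smallskip
\noindent\textbf{Queries.}
A \emph{query} $Q$ is a first-order formula, and $Q(J)$ is its set of answers on $J$ under active domain semantics. For fixed $Q$, this set is computable in polynomial time. Moreover, $Q(\sigma(J))=\sigma(Q(J))$ for every permutation $\sigma$ of $\Const$ that fixes the constants of $Q$.

\smallskip
\noindent\textbf{Data Exchange Settings.}
A \emph{setting} $\Set=\langle\rel{S},\rel{T},\Sigma_{st},\Sigma_t\rangle$ consists of disjoint source and target schemas, a finite set $\Sigma_{st}$ of TGDs with bodies over $\rel{S}$ and heads over $\rel{T}$, and a finite set $\Sigma_t$ of TGDs and EGDs over $\rel{T}$. It is \emph{TGD-only} if it has no EGDs. Throughout, $I$ is an instance over $\rel{S}$ and $Q$ is a query over $\rel{T}$.

\section{Supported Solutions as Least Models}

We first restate the semantics of \cite[Definitions~1--4]{CGMT} in functional notation.

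\begin{definition}[ex-choice]
An \emph{ex-choice} $\gamma$ gives, for each TGD $\rho=\varphi(\bx,\by)\to\exists\bz\,\psi(\by,\bz)$ of $\Set$, a function $\gamma_\rho:\Const^{|\by|}\to\Const^{|\bz|}$. The entries of $\gamma_\rho(\bb)$ are called \emph{witnesses}. The \emph{$\gamma$-rules} are the ground implications
\[
\varphi(\ba,\bb)\to\psi(\bb,\gamma_\rho(\bb)),
\]
for all TGDs $\rho$ and all tuples $\ba,\bb$ of constants. A set of facts is \emph{$\gamma$-closed} if it contains the head of every $\gamma$-rule whose body it contains.
\end{definition}

\begin{definition}[Supported Solutions and Answers]
A target instance $J$ is a \emph{$\gamma$-solution} of $I$ if $I\cup J$ is $\gamma$-closed and $J$ satisfies the EGDs. It is a \emph{supported solution} if it is an inclusion-minimal $\gamma$-solution for some $\gamma$. The set $\scert$ of \emph{supported certain answers} consists of the tuples that belong to $Q(J)$ for every supported solution $J$ of $I$.
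\end{definition}

Forward chaining from $I$, that is, repeatedly adding the heads of the $\gamma$-rules whose bodies are present, gives the least $\gamma$-closed set containing $I$. Heads are over $\rel{T}$, so this set has the form $I\cup J_\gamma$, where $J_\gamma$ is a possibly infinite set of target facts.

\begin{lemma}\label{lem:least}
The supported solutions of $I$ are exactly the sets $J_\gamma$ that are finite and satisfy the EGDs.
\end{lemma}
\begin{proof}
If $J_\gamma$ is finite and satisfies the EGDs, it is a $\gamma$-solution. It is minimal because every $\gamma$-solution contains it. Conversely, let $J$ be a minimal $\gamma$-solution. Its subset $J_\gamma$ is finite and satisfies the EGDs, so it is a $\gamma$-solution, and $J=J_\gamma$.
\end{proof}

\section{Complexity}\label{sec:complexity}

We study data complexity, so $\Set$ and $Q$ are fixed in the following problem.
\begin{center}
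\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\SCERT$\\
{\small INPUT}: & A source instance $I$ and a tuple $\bt$ of constants of the arity of $Q$.\\
{\small QUESTION}: & Does $\bt$ belong to $\scert$?
\end{tabular}}
\end{center}

We begin with unrestricted settings.

\begin{theorem}\label{thm:undec}
There are a TGD-only setting $\Set$ and a query $Q$ for which $\SCERT$ is undecidable.
\end{theorem}
\begin{proof}
The following \emph{embedding problem} is undecidable~\cite{KPT}: given a finite set $A$ and a partial function $f:A\times A\to A$, is there a finite set $U\supseteq A$ with an associative operation $g:U\times U\to U$ that extends $f$? Let $I$ store $A$ in $\rel{A}$ and the graph of $f$ in $\rel{F}$. Take the TGDs
\[
\rel{A}(x)\to\rel{U}(x),\qquad
\rel{F}(x,y,z)\to\rel{G}(x,y,z),\qquad
\rel{U}(x),\rel{U}(y)\to\exists z\,\rel{G}(x,y,z),\rel{U}(z).
\]
Let the Boolean query $Q$ say that at least one of the following universally quantified sentences fails:
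\[
\rel{G}(x,y,z)\wedge\rel{G}(x,y,z')\to z=z',\qquad
\rel{G}(x,y,u)\wedge\rel{G}(u,z,v)\wedge\rel{G}(y,z,w)\to\rel{G}(x,w,v).
\]
We claim that $(U,g)$ exists iff some supported solution falsifies $Q$.

\emph{(Only if direction)} We may assume that $U\subseteq\Const$ and that $A$ generates $U$. Choose the witness $g(a,b)$ for $a,b\in U$. Then $J_\gamma$ stores exactly $U$ and the graph of $g$. It is supported by Lemma~\ref{lem:least}, and it falsifies $Q$.

\emph{(If direction)} Let $U$ be the finite set stored in $\rel{U}$ by such a solution. By the TGDs, $U$ contains $A$, the relation $\rel{G}$ contains the graph of $f$, and all $a,b\in U$ have some $c\in U$ with $\rel{G}(a,b,c)$. The first sentence makes $c$ unique, and the second makes the resulting operation associative.
\end{proof}

We turn to weakly-acyclic settings.

\begin{definition}[Weak-Acyclicity~\cite{FKMP}]
The \emph{dependency graph} of $\Set$ has the positions as its nodes. For each TGD, each frontier variable $y$, and each body position $\pi'$ holding $y$, it has a \emph{normal} edge from $\pi'$ to every head position holding $y$, and a \emph{special} edge from $\pi'$ to every head position holding an existential variable. The setting is \emph{weakly-acyclic} if no special edge lies on a cycle.
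\end{definition}

The usual definition draws only the edges of $\Sigma_t$. This makes no difference, since the edges of $\Sigma_{st}$ start at source positions, which no edge enters. The next lemma is the key step.

\begin{lemma}\label{lem:box}
For every weakly-acyclic setting $\Set$ there is a polynomial $p$ such that $|\dom(J_\gamma)|\le p(|I|)$ for all $I$ and all $\gamma$.
\end{lemma}
\begin{proof}
Let $r(\pi)$ be one plus the largest number of special edges on a walk ending at the position $\pi$. No walk uses a special edge twice, so $1\le r(\pi)\le d$, where $d$ is one plus the number of special edges. The rank $r$ does not decrease along normal edges and strictly increases along special ones.

Let $C_0$ be the set of constants in $I$ and $\Set$. Obtain $C_{i+1}$ from $C_i$ by adding the entries of $\gamma_\rho(\bb)$, for all TGDs $\rho$ and all tuples $\bb$ over $C_i$. If $\Set$ has $e$ existential variables in total and frontiers of length at most $w$, then $|C_{i+1}|\le|C_i|+e\,(|C_i|+1)^w$. Since $d$, $e$ and $w$ are fixed, $|C_d|\le p(|I|)$ for a polynomial $p$ that depends only on $\Set$. Now let
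\[
B=\{\,R(a_1,\dots,a_n)\mid R\in\rel{S}\cup\rel{T}\text{ and }a_j\in C_{r(R[j])}\text{ for all }j\,\}.
\]
Clearly $I\subseteq B$. To see that $B$ is $\gamma$-closed, take a $\gamma$-rule $\varphi(\ba,\bb)\to\psi(\bb,\gamma_\rho(\bb))$ whose body lies in $B$, and an argument of its head, at position $\pi$.
\begin{itemize}
\item If it is a constant of $\rho$, it lies in $C_0\subseteq C_{r(\pi)}$.
\item If it instantiates a frontier variable, it occurs at a body position $\pi'$ with a normal edge to $\pi$. So it lies in $C_{r(\pi')}\subseteq C_{r(\pi)}$.
\item If it instantiates an existential variable, then every entry of $\bb$ occurs at a body position with a special edge to $\pi$. So $\bb$ is a (possibly empty) tuple over $C_{r(\pi)-1}$, and the entries of $\gamma_\rho(\bb)$ lie in $C_{r(\pi)}$.
\end{itemize}
Thus the head lies in $B$. Since $I\cup J_\gamma$ is the least $\gamma$-closed set containing $I$, we get $J_\gamma\subseteq B$, and so $\dom(J_\gamma)\subseteq C_d$.
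\end{proof}

It remains to guess the witnesses and check the result.

\begin{theorem}\label{thm:upper}
If $\Set$ is weakly-acyclic, then $\SCERT$ is in \textup{coNP} for every query $Q$.
\end{theorem}
\begin{proof}
Let $K$ be the set of constants in $\Set$, $Q$, $I$ and $\bt$, and let $D$ consist of $K$ and $p(|I|)+1$ further constants. Call $\gamma$ a \emph{counterexample} if $J_\gamma$ satisfies the EGDs and $\bt\notin Q(J_\gamma)$. We claim that
\begin{equation}\label{eq:pool}
\bt\notin\scert\quad\text{iff}\quad\text{some counterexample has all its witnesses in }D.
\end{equation}
By Lemmas~\ref{lem:least} and~\ref{lem:box}, the left side holds iff there is a counterexample $\gamma$. Renaming the arguments and values of $\gamma$ by a permutation of $\Const$ that fixes $K$ pointwise renames $J_\gamma$ accordingly, and gives another counterexample. By Lemma~\ref{lem:box}, we may therefore assume that $\dom(J_\gamma)\subseteq D$. Every rule applied in forward chaining then has its witnesses in $D$. Replacing all witnesses outside $D$ by a fixed element of $D$ changes only the heads of rules that are never applied, so it leaves $J_\gamma$ unchanged. This proves~\eqref{eq:pool}.

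When all witnesses are in $D$, forward chaining never leaves $D$. So we guess one table $\gamma_\rho:D^{|\by|}\to D^{|\bz|}$ for each TGD, compute $J_\gamma$ from the polynomially many $\gamma$-rules over $D$, and test the EGDs and $\bt\notin Q(J_\gamma)$. This decides the complement of $\SCERT$ in non-deterministic polynomial time.
\end{proof}

A single TGD suffices for the matching lower bound.

\begin{theorem}\label{thm:lower}
There are a weakly-acyclic TGD-only setting $\Set$ and a query $Q$ for which $\SCERT$ is \textup{coNP}-hard.
\end{theorem}
\begin{proof}
We reduce from 3-colorability, which is NP-complete~\cite{GJS}, to the complement. Let $I$ contain $\rel{E}(u,v)$ and $\rel{E}(v,u)$ for each edge $uv$ of the input graph. Let $\Sigma_t=\emptyset$, and take the source-to-target TGD and the query
\begin{gather*}
\rel{E}(x,y)\to\exists z\,\rel{E}'(x,y),\rel{Col}(x,z),\\
Q=\exists x,y,z\ \rel{E}'(x,y)\wedge\rel{Col}(x,z)\wedge\big(\rel{Col}(y,z)\vee(z\ne1\wedge z\ne2\wedge z\ne3)\big).
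\end{gather*}
Given a proper coloring $\mu$ with colors $1,2,3$, choose the witness $\mu(u)$ for each pair $(u,v)$ of vertices. Then $J_\gamma$ is a supported solution that falsifies $Q$. Conversely, given a supported solution that falsifies $Q$, color each non-isolated vertex $u$ with any $c$ such that $\rel{Col}(u,c)$ holds. Such a $c$ exists by the TGD. Since $Q$ is false, $c\in\{1,2,3\}$ and no neighbor of $u$ receives $c$.
\end{proof}

\section{Exact Answers via Logic Programming}\label{sec:lp}

The tables guessed in the proof of Theorem~\ref{thm:upper} can also be guessed by a logic program.

\smallskip
\noindent\textbf{Stable models.}
We use Datalog programs with negation, inequalities and constraints (rules with head $\bot$). Ground a program and its input facts over their constants, and evaluate the inequalities. The \emph{reduct} with respect to a set $M$ of facts drops the rules containing some $\neg\alpha$ with $\alpha\in M$, and then erases the remaining negative literals. The set $M$ is a \emph{stable model} if it is the least model of the non-constraint rules of its reduct and violates no constraint~\cite{GL}.

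As in the proof of \cite[Theorem~9]{CGMT}, the query is evaluated on the target part $M[\rel{T}]$ of a stable model. For domain-independent queries, this is the same as evaluating it on $M$. Any other query must first be relativized to the constants in target facts if it is to be evaluated on $M$.

\begin{theorem}\label{thm:lp}
For every weakly-acyclic setting $\Set$ there is a program $\Prog$ with the following property. For every fixed query $Q$, one can compute from $I$ and $\bt$, in polynomial time, a set $\mathit{ED}$ of facts such that $\bt\in\scert$ iff $\bt\in Q(M[\rel{T}])$ for every stable model $M$ of $\Prog\cup\mathit{ED}$.
\end{theorem}
\begin{proof}
Let $\mathit{ED}=I\cup\{\rel{Dom}(c)\mid c\in D\}$, with $D$ as in the proof of Theorem~\ref{thm:upper}. For each TGD $\rho=\varphi(\bx,\by)\to\exists\bz\,\psi(\by,\bz)$, the program has the rules
\begin{align}
\rel{W}_\rho(\by,\bz)&\lp\rel{Dom}(\by),\rel{Dom}(\bz),\neg\rel{N}_\rho(\by,\bz),\label{r:w}\\
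\rel{N}_\rho(\by,\bz)&\lp\rel{W}_\rho(\by,\bz'),\rel{Dom}(\bz),z_i\ne z'_i&&(1\le i\le|\bz|),\label{r:n}\\
\beta&\lp\varphi(\bx,\by),\rel{W}_\rho(\by,\bz)&&(\beta\text{ an atom of }\psi).\label{r:h}
\end{align}
Here $\rel{Dom}$, $\rel{W}_\rho$ and $\rel{N}_\rho$ are new relations, and $\rel{Dom}$ is applied to a tuple entry by entry. Each EGD $\varphi(\bx)\to x=x'$ gives the constraint $\bot\lp\varphi(\bx),x\ne x'$.

The least model of a reduct is computed in layers: first $\mathit{ED}$, then~\eqref{r:w}, then~\eqref{r:n}, then~\eqref{r:h}. Fix $\rho$ and a tuple $\bb$ over $D$, and let $Z=\{\bc\mid\rel{W}_\rho(\bb,\bc)\in M\}$. At layer~\eqref{r:n}, stability says that $\rel{N}_\rho(\bb,\bc)\in M$ iff $Z\not\subseteq\{\bc\}$, for $\bc$ over $D$. At layer~\eqref{r:w}, it then says that
\[
Z=\{\bc\in D^{|\bz|}\mid Z\subseteq\{\bc\}\},
\]
which holds iff $Z$ is a singleton. So these two layers allow precisely the tables $\gamma_\rho:D^{|\by|}\to D^{|\bz|}$. Given the tables, layer~\eqref{r:h} derives $J_\gamma$, and the constraints test the EGDs. Hence the sets $M[\rel{T}]$ are exactly the $J_\gamma$ that satisfy the EGDs, for $\gamma$ with all witnesses in $D$. The theorem follows from~\eqref{eq:pool}.
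\end{proof}

Rules~\eqref{r:w} and~\eqref{r:n} are essentially the standard unfolding~\cite{SZ} of the choice rule $\rel{W}_\rho(\by,\bz)\lp\rel{Dom}(\by),\rel{Dom}(\bz),\mathit{choice}((\by),(\bz))$. Unlike the choice rule in~\cite{CGMT}, this one does not mention the body of the TGD, so guessing and derivation can be verified separately.

\section{Connections with Other Work and Next Steps}

The semantics, the four theorems, and the use of a polynomial pool of constants are due to~\cite{CGMT}. Our contribution is the proof, chiefly the closed set $B$ of Lemma~\ref{lem:box}, which takes the place of the non-deterministic chase and its analysis.

The ingredients have well-known origins. Least models of Horn rules go back to van Emden and Kowalski~\cite{vEK}. Ranking positions by special edges is the idea of Fagin, Kolaitis, Miller and Popa~\cite{FKMP}, who count, rank by rank, the values created along a chase sequence. An ex-choice interprets the Skolem functions of Marnette's semi-oblivious chase~\cite{Marnette}. In that reading, $C_i$ contains the values of the terms of depth at most $i$, and Lemma~\ref{lem:box} is close in spirit to the argument rankings of Lierler and Lifschitz~\cite{LL}, which bound the depth of terms position by position. Alviano, Morak and Pieris~\cite{AMP} also let witnesses take arbitrary values, under a different stable model semantics, and handle weakly-acyclic TGDs by bounding the size of models.

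The lower bounds are small variations on known reductions. Theorem~\ref{thm:undec} enforces totality by a TGD, as in~\cite{KPT}, and leaves the other semigroup axioms to the query, as in~\cite{HLS,CGMT}. Theorem~\ref{thm:lower} compresses the three TGDs of the reduction in~\cite{CGMT} into one.

The proof of Theorem~\ref{thm:upper} uses only the two properties of queries recorded in the preliminaries. It therefore also covers, for example, stratified Datalog queries. We have not revisited the separate results of~\cite{CGMT} on approximate answers via conditional instances. A natural next step is to replace the pool $D$ by smaller pools for individual positions, in order to reduce the grounding of the program in Theorem~\ref{thm:lp}.

\end{document}
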